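# A One-Step Proof of the Complexity Bound for the Modified Accelerated Prox-Level Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified accelerated prox-level (MAPL) method of Tang, He and Wang minimizes a convex function over a compact convex set. It needs $O(\epsilon^{-2/(1+3\rho)})$ iterations when the linearization error is at most a constant times the $(1+\rho)$-th power of the distance, with $\rho\in[0,1]$. Their proof, like Lan's for the accelerated prox-level method, sums two recursions and joins the sums by Hölder's inequality. We bound the length of a phase without either sum and without Hölder's inequality. The excess of the upper bound over the level, raised to the power $2/(1+\rho)$, obeys a recursion of the same form as in the smooth case, and one induction suffices. Under the same assumptions, including the stepsize conditions with constant $c\ge1$, we obtain the full theorem with the factor $c^{2(1+\rho)/(1+3\rho)}$ replaced by $c$.

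**Keywords:** bundle-level method; multi-step accelerated scheme; weakly smooth optimization; complexity analysis

## 1. Introduction

In a two-stage stochastic linear program, a decision is made before the data are known and is corrected afterwards at some cost. The expected cost is a convex function of the first decision. Its value and a subgradient can be found by solving the second-stage programs, but its smoothness depends on the distribution of the data and is rarely known. Such problems call for first-order methods that need no smoothness parameters.

The bundle-level (BL) method of Lemaréchal, Nemirovskii and Nesterov [1] is such a method for non-smooth problems. Versions with bounded memory are due to Kiwiel [2] and to Ben-Tal and Nemirovski [3]. Lan [4] added Nesterov's acceleration and obtained the accelerated prox-level (APL) method, which is optimal for non-smooth, weakly smooth and smooth problems at once. Chen et al. [5] removed one of its two subproblems for ball constraints. The MAPL method of Tang, He and Wang [6] does so for a general compact convex set and prox-function. Later accelerated level methods treat function constraints [7], unknown growth [8] and mismatched geometry [9].

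This paper gives a simpler proof of the main result of [6], its Theorem 1, with the algorithm and the hypotheses unchanged. The substance of that theorem is a bound on the length of one phase. We derive this bound from an invariant, inequality (6) below, which passes from one iteration to the next by the convexity of a power function. The resulting constant is never larger than that of [6]. The passage from one phase to the whole run is Lan's geometric-series argument, which we keep. All proofs are included.

Section 2 describes the earlier arguments. Section 3 states the method and proves the theorem, and Section 4 concludes. The routine properties of the inner procedure are checked in Appendix A.

## 2. Related Work

### 2.1. The Bundle-Level (BL) Method

Consider the convex programming problem

$$f^*:=\min_{x\in X}f(x), \tag{1}$$

where $X\subseteq\mathbb R^n$ is nonempty, compact and convex, and $f:X\to\mathbb R$ is closed and convex. An oracle returns $f(z)$ and a subgradient $f'(z)$, and hence the cut $h(z,x):=f(z)+\langle f'(z),x-z\rangle$. We assume throughout that, for a norm $\|\cdot\|$ and some $M>0$ and $\rho\in[0,1]$,

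$$0\le f(x)-h(z,x)\le H\|x-z\|^{1+\rho}\quad\forall x,z\in X,\qquad H:=\frac{M}{1+\rho}. \tag{2}$$

The BL method moves to a point at which the last cut is at most a level $\ell$. If $f$ exceeds $\ell$ there by $\delta>0$, then (2) shows that the squared step length is at least $(\delta/H)^{2/(1+\rho)}$. Since the squared steps have a bounded sum, this cannot happen often.

Thus the power $2/(1+\rho)$ of a gap is familiar in methods without acceleration. For $\rho=0$ it underlies [1] and [8] (Proposition 3.2). For general $\rho$ it appears in the analysis of the Polyak stepsize by He et al. [10] (proof of Theorem 4.1). Orabona and D'Orazio [11] interpret that stepsize through the squared gap.

### 2.2. The Accelerated Prox-Level (APL) Method and Its Analysis

With acceleration, the excess over the level depends on all earlier steps. Lan [4] controls it from two one-step inequalities, (8) and (9) below, in three further stages:

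1. Sum (8) to bound the sum of the squared step lengths.
2. Unroll (9) into a weighted sum of the $(1+\rho)$-th powers of the step lengths.
3. Compare the two sums by Hölder's inequality, and estimate the $\ell_{2/(1-\rho)}$-norm of the weights.

The same norm appears in [5] and in [7] (Theorem 2.1). The shortest version we know is that of [6], where a stepsize rule credited to [5] makes the weights equal. It still has all three stages. A different route, used for Nesterov's universal method [12], replaces (2) by a quadratic bound with an additive error, which must then be tuned.

We take (8) and (9) from [4] and dispense with the three stages. Our observation is that the right side of (9) is a convex combination, so the power used in Section 2.1 passes through the acceleration step. We have not seen this used before for accelerated level methods.

## 3. The Modified Accelerated Prox-Level (MAPL) Method

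Let $\omega$ be differentiable and strongly convex on $X$ with modulus $\sigma>0$. Put

$$V(z,x):=\frac2\sigma\big[\omega(x)-\omega(z)-\langle\nabla\omega(z),x-z\rangle\big],\qquad \Omega:=\sup_{x,z\in X}V(z,x).$$

Then $\|x-z\|^2\le V(z,x)\le\Omega$, and $\Omega$ is the quantity $\Omega_{\omega,X}$ of [6]. For a center $x_0\in X$, let $d:=V(x_0,\cdot)$. This is the prox-function of [6] multiplied by $2/\sigma$, which does not affect the iterates. We have $0\le d\le\Omega$ on $X$, $d(x_0)=0$, $\nabla d(x_0)=0$, and

$$d(x)-d(z)\ge\langle\nabla d(z),x-z\rangle+\|x-z\|^2\quad\forall x,z\in X. \tag{3}$$

The stepsizes satisfy condition (24) of [6]. That is, for some $c>0$, all $k\ge1$ and all $\gamma\in[0,1]$,

$$\alpha_1=1,\qquad 0<\alpha_k\le\min\{1,c/k\},\qquad (1-\alpha_{k+1})\,\alpha_k^{1+\gamma}\le\alpha_{k+1}^{1+\gamma}. \tag{4}$$

This forces $c\ge1$. The standard example is $\alpha_k=2/(k+1)$, with $c=2$. We fix $\lambda,\theta\in(0,1)$ and write

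$$B:=H\,\Omega^{(1+\rho)/2},\qquad \nu:=\frac{2}{1+3\rho},\qquad q:=\max\{\lambda,\,1-\lambda(1-\theta)\}. \tag{5}$$

**The MAPL gap reduction procedure [6]:** $(p^+,\mathrm{lb}^+)=\mathcal G(p,\mathrm{lb})$

- **Step 0 (Initialization).** Put $\Delta=f(p)-\mathrm{lb}$, $\ell=f(p)-\lambda\Delta$, $x_0^u=p$, $X_0'=X$ and $k=1$. Pick any center $x_0\in X$.
- **Step 1 (Level set).** Put $x_k^l=(1-\alpha_k)x_{k-1}^u+\alpha_kx_{k-1}$ and $X_k=\{x\in X_{k-1}':h(x_k^l,x)\le\ell\}$.
- **Step 2 (Prox-center and lower bound).** If $X_k=\emptyset$, return $(x_{k-1}^u,\ell)$. Otherwise let $x_k$ minimize $d$ over $X_k$.
- **Step 3 (Upper bound).** Put $\tilde x_k=(1-\alpha_k)x_{k-1}^u+\alpha_kx_k$. Take $x_k^u=\tilde x_k$ if $f(\tilde x_k)<f(x_{k-1}^u)$, and $x_k^u=x_{k-1}^u$ otherwise. If $f(x_k^u)\le\ell+\theta\lambda\Delta$, return $(x_k^u,\mathrm{lb})$.
- **Step 4 (Localizer).** Pick any closed convex $X_k'$ with $X_k\subseteq X_k'\subseteq\{x\in X:\langle\nabla d(x_k),x-x_k\rangle\ge0\}$.
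- **Step 5 (Loop).** Increase $k$ by one and go to Step 1.

The following facts are standard [4–6] and are proved in Appendix A.

**Lemma 1.** *Let $\Delta>0$. The procedure $\mathcal G$ is well defined, and its output satisfies:*

*a. $f(p^+)-\mathrm{lb}^+\le q\Delta$;*

*b. if $\mathrm{lb}\le f^*$, then $\mathrm{lb}^+\le f^*$.*

We now bound the length of one call.

**Proposition 1.** *Assume (2) and (4), and let $\Delta>0$. Put $r=2/(1+\rho)$, $\gamma=r\rho$ and $e_k=(f(x_k^u)-\ell)/H$. Every iteration $k$ that reaches Step 4 satisfies*

$$e_k^{\,r}\le\alpha_k^{1+\gamma}\,d(x_k). \tag{6}$$

*Consequently, the number of iterations of $\mathcal G$ is at most*

$$1+c\left(\frac{B}{\theta\lambda\Delta}\right)^{\nu}. \tag{7}$$

**Proof.** Note that $r\ge1$ and $\gamma\in[0,1]$. Let iteration $k$ reach Step 4, so that $e_0,\dots,e_k$ all exceed $\theta\lambda\Delta/H>0$. Put $t_k=\|x_k-x_{k-1}\|$.

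We have $\langle\nabla d(x_{k-1}),x_k-x_{k-1}\rangle\ge0$, because $x_k\in X_{k-1}'$ when $k\ge2$, and $\nabla d(x_0)=0$ when $k=1$. By (3),

$$t_k^2\le d(x_k)-d(x_{k-1}). \tag{8}$$

The cut $h(x_k^l,\cdot)$ is affine. It is at most $f(x_{k-1}^u)$ at $x_{k-1}^u$ and at most $\ell$ at $x_k$. Since $\|\tilde x_k-x_k^l\|=\alpha_kt_k$, assumption (2) gives

$$f(x_k^u)\le f(\tilde x_k)\le(1-\alpha_k)f(x_{k-1}^u)+\alpha_k\ell+H(\alpha_kt_k)^{1+\rho},$$

that is,

$$e_k\le(1-\alpha_k)\,e_{k-1}+\alpha_k\big(\alpha_k^{\rho}\,t_k^{1+\rho}\big). \tag{9}$$

The right side is a convex combination of two nonnegative numbers. As $u\mapsto u^r$ is increasing and convex on $[0,\infty)$,

$$e_k^{\,r}\le(1-\alpha_k)\,e_{k-1}^{\,r}+\alpha_k^{1+\gamma}\,t_k^2. \tag{10}$$

The first term on the right is at most $\alpha_k^{1+\gamma}d(x_{k-1})$. For $k=1$ it vanishes, and for $k\ge2$ this follows from (6) at $k-1$ and from (4). By (8), the second term is at most $\alpha_k^{1+\gamma}[d(x_k)-d(x_{k-1})]$. Adding the two bounds proves (6) by induction.

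Finally, $1+\gamma=r/\nu$. Taking $r$-th roots in (6) and using $d(x_k)\le\Omega$ and $\alpha_k\le c/k$, we get

$$\theta\lambda\Delta<He_k\le B\,(c/k)^{1/\nu}.$$

Hence $k<c\,(B/(\theta\lambda\Delta))^{\nu}$. Every iteration except a terminating one reaches Step 4, so (7) follows. $\square$

The outer method calls $\mathcal G$ until the gap is small. Each call is a *phase*, and the iterations of the method are the iterations of $\mathcal G$.

**Algorithm 1: The MAPL method [6].**

- **Step 0 (Initialization).** Given $\epsilon>0$ and $p_0\in X$, let $p_1$ minimize $h(p_0,\cdot)$ over $X$. Put $\mathrm{lb}_1=h(p_0,p_1)$, $\mathrm{ub}_1=\min\{f(p_0),f(p_1)\}$ and $s=1$.
- **Step 1 (Stopping test).** Stop if $\mathrm{ub}_s-\mathrm{lb}_s\le\epsilon$.
- **Step 2 (Phase $s$).** Put $(p_{s+1},\mathrm{lb}_{s+1})=\mathcal G(p_s,\mathrm{lb}_s)$ and $\mathrm{ub}_{s+1}=f(p_{s+1})$.
- **Step 3 (Loop).** Increase $s$ by one and go to Step 1.

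**Theorem 1.** *Assume (2) and (4), and let $B$, $\nu$ and $q$ be as in (5). For every $\epsilon>0$, the MAPL method stops with $\mathrm{ub}_s-f^*\le\epsilon$. Moreover:*

*(1) The number of phases is at most*

$$S(\epsilon):=\left\lceil\max\left\{0,\ \log_{1/q}\frac{B}{\epsilon}\right\}\right\rceil.$$

*(2) The total number of iterations is at most*

$$S(\epsilon)+\frac{c}{1-q^{\nu}}\left(\frac{B}{\lambda\theta\epsilon}\right)^{\nu}. \tag{11}$$

**Proof.** Put $\Delta_s=f(p_s)-\mathrm{lb}_s$. By (2), $\Delta_1\le H\|p_1-p_0\|^{1+\rho}\le B$. If phase $m$ is executed, then $\Delta_m\ge\mathrm{ub}_m-\mathrm{lb}_m>\epsilon$, and Lemma 1a gives

$$\epsilon<q^{m-s}\Delta_s,\qquad 1\le s\le m. \tag{12}$$

The case $s=1$ yields $m-1<\log_{1/q}(B/\epsilon)$, which proves part (1). Now let $m$ be the number of phases. By (7) and (12), the total number of iterations is at most

$$\sum_{s=1}^m\left[1+c\left(\frac{B}{\lambda\theta\epsilon}\right)^{\nu}q^{\nu(m-s)}\right],$$

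which is at most (11). Lastly, $\mathrm{lb}_1=\min_Xh(p_0,\cdot)\le f^*$, so $\mathrm{lb}_s\le f^*$ for all $s$ by Lemma 1b. The stopping test therefore gives $\mathrm{ub}_s-f^*\le\epsilon$. $\square$

**Remark 1.** Theorem 1 of [6] has the same bound $S(\epsilon)$ on the phases. Its bound on the iterations is

$$S(\epsilon)+\frac{1}{1-q^{2/(1+3\rho)}}\left(\frac{c^{1+\rho}M\,\Omega^{(1+\rho)/2}}{(1+\rho)\lambda\theta\epsilon}\right)^{2/(1+3\rho)}. \tag{13}$$

This is (11) with $c^{(1+\rho)\nu}$ in place of $c$. Since $c\ge1$ and $(1+\rho)\nu\ge1$, bound (11) implies (13). For $\rho=0$, the factor $c^2$ becomes $c$. The comparison concerns general stepsizes satisfying (4). For the particular rule $\alpha_k=2/(k+1)$, evaluating Lan's weights directly gives a slightly smaller constant than ours when $\rho<1$ [4,5].

**Remark 2.** We used (4) with $\gamma=2\rho/(1+\rho)$, whereas the proof in [6] uses it with $\gamma=\rho$. Both values are covered by the hypothesis. If (4) is assumed only for $\gamma=\rho$, the same convexity step still gives (13).

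Indeed, put $b_0=0$ and $b_k=e_k/(k\alpha_k^{1+\rho})$. Dividing (9) by $k\alpha_k^{1+\rho}$ gives

$$b_k\le\left(1-\tfrac1k\right)b_{k-1}+\tfrac1k\,t_k^{1+\rho},\qquad\text{and so}\qquad kb_k^r\le(k-1)b_{k-1}^r+t_k^2.$$

By (8) and induction, $kb_k^r\le d(x_k)\le\Omega$. Hence $He_k\le c^{1+\rho}Bk^{-1/\nu}$, and (7) and (11) hold with $c^{(1+\rho)\nu}$ in place of $c$. This variant amounts to an inductive proof of the case of Hölder's inequality used in [6]. The main proof does not need it.

## 4. Conclusions

Under assumption (2) and the stepsize conditions (4), the length of a phase of the MAPL method is controlled by the single invariant (6). For $\rho=1$, inequality (10) coincides with (9), and the argument is the usual one for smooth functions. For $\rho<1$, one use of convexity brings the recursion to that same form, with $\alpha_k^{1+\gamma}$ in place of $\alpha_k^2$. The non-smooth and weakly smooth cases thus require one line more than the smooth case.

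## Appendix A

**Proof of Lemma 1.** If $X_k$ is nonempty, it is compact and convex, so $x_k$ exists and is unique. The optimality condition $\langle\nabla d(x_k),x-x_k\rangle\ge0$ for $x\in X_k$ shows that $X_k'=X_k$ is an admissible choice in Step 4.

(a) The values $f(x_k^u)$ do not increase. A return at Step 2 therefore leaves a gap of at most $f(p)-\ell=\lambda\Delta$. A return at Step 3 leaves a gap of at most $\ell+\theta\lambda\Delta-\mathrm{lb}=[1-\lambda(1-\theta)]\Delta$.

(b) Only a return at Step 2 changes the lower bound. A point $x\in X$ with $f(x)\le\ell$ satisfies every cut, so by induction it lies in every $X_k$. Hence $X_k=\emptyset$ implies $\ell\le f^*$. $\square$
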